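# A Mixture of Six Gaussians that Population EM with Component Splitting Never Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

EM with component splitting, proposed by Fukumizu, Akaho and Amari, enlarges a Gaussian mixture along the leading eigenvector of a matrix of second derivatives. We construct a mixture of six Gaussians in $\mathbb R^3$ which this method never learns, when it is given the exact distribution and EM is run to its limit. Every split strictly increases the likelihood, but after any number of splits the Kullback–Leibler divergence exceeds a constant, which can be made arbitrarily large. For any prescribed number of splits and a bounded line search, we also find an open set of twelve-component mixtures in $\mathbb R^4$ on which the method fails, both with the exact distribution and with large samples.

## 1 Introduction

The result of the EM algorithm depends on its starting point, and a common remedy is to grow a mixture from a single component. Fukumizu, Akaho and Amari [1] gave a theoretical basis for this. Duplicating a component of a critical point produces a line of critical points. For Gaussians with free covariances, their Theorem 5 shows under a rank condition that these points are saddles, and their Algorithm 1 leaves each saddle in the direction of greatest curvature. It is natural to ask whether this local statement can be improved to a guarantee. If the data come from $k$ Gaussians, does the algorithm find them, at least when it may use more than $k$ components?

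Related results make this plausible. Bad local maxima exist when weights and covariances are fixed [2]. With learned weights, however, gradient EM with a moderate surplus of components learns well-separated Gaussians of known covariance [3]. On the line, with known variance, population EM with at least $k$ distinct components always succeeds [4]. Splitting is also used for neural networks [5], where the known obstruction is a point at which no split helps [6]. This is the obstruction that Theorem 5 of [1] removes. We know of no earlier lower bound on the number of splits needed with learned covariances.

This paper shows that no number of splits is sufficient. For one fixed mixture of six Gaussians, the population algorithm ascends forever, and all its components remain spherical and concentric (Theorem 2). The reason is that the length of an elongated Gaussian vector is distributed as in an *infinite* mixture of spherical Gaussians. The algorithm spends every split on this infinite mixture. We then show that the failure does not depend on exact symmetry. For a prescribed number of splits and a bounded line search, it occurs on an open set of twelve-component mixtures, and every intermediate model is a nondegenerate local maximum (Theorem 4).

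## 2 Spherical Mixtures and the Failure of Splitting

### 2.1 EM with Component Splitting

For a data distribution $P$ and a mixture $f=\sum_j c_j\,\phi(x;\mu_j,V_j)$ of Gaussian densities, let

$$L(f)=\int \log f\,dP,\qquad r_j(x)=c_j\,\phi(x;\mu_j,V_j)/f(x).$$

An EM step replaces $c_j$ by $\int r_j\,dP$. It replaces $(\mu_j,V_j)$ by the mean and covariance of the probability measure $Q_j\propto r_jP$. The critical points of $L$ with positive weights are the fixed points of this step.

Suppose $f$ is critical, and let $V_j=U\Lambda U^T$ be a diagonalization. For a vector $\xi$ and a symmetric matrix $W$, define

$$\phi_{j,\beta}=\phi\big(x;\ \mu_j+\beta\xi,\ Ue^{\beta W}\Lambda e^{\beta W}U^T\big),\qquad R_j(\xi,W)=\frac{d^2}{d\beta^2}\Big|_{\beta=0}\int\frac{\phi_{j,\beta}}{f}\,dP .$$

A *split* replaces the $j$-th component by $\phi_{j,\beta}$ and $\phi_{j,-\beta}$, each with weight $c_j/2$. It changes $L$ by $\frac12c_jR_j(\xi,W)\beta^2+o(\beta^2)$.

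The quadratic form $R_j$ is the matrix $\tilde R_j$ of [1]. If the third central moments of $Q_j$ vanish, eq.(12) of [1] becomes

$$R_j(\xi,W)=\sum_{a,b,c,e}K_{abce}\hat W_{ab}\hat W_{ce},\qquad \hat W=\tfrac12\Lambda^{-1/2}(W\Lambda+\Lambda W)\Lambda^{-1/2},\tag{1}$$

where $K$ is the fourth cumulant tensor of $\Lambda^{-1/2}U^T(x-\mu_j)$ under $Q_j$.

Eigenvectors are taken with respect to the squared norm

$$|\xi|^2+\sum_aW_{aa}^2+w\sum_{a<b}W_{ab}^2 .$$

The coordinates $(W_{ab})_{a\le b}$ of [1] give $w=1$, and the Frobenius norm gives $w=2$. With a range $0<B<\infty$ for the line search, the algorithm is as follows.

1. Output the Gaussian with the mean and covariance of $P$.
2. For each $j$, take a unit eigenvector of $R_j$ for the largest eigenvalue, and find $\beta\in[0,B]$ maximizing $L$ after the split.
3. Carry out the best of these splits.
4. Run EM, output its limit, and go to 2.

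In Step 4 we allow any limit point, discarding components whose weights tend to zero. Ties may be broken in any way.

### 2.2 Gaussians along a Spherical Design

Let $d\ge2$, and let $a_1,\dots,a_k\in\mathbb R^d$ be unit vectors. We assume

**(D-1)** $\displaystyle \frac1k\sum_{i=1}^k(a_i\cdot x)^4=\frac{3|x|^4}{d(d+2)}$ for all $x$.

**(D-2)** $(d+2)w>4$.

The right side of (D-1) is the average of $(a\cdot x)^4$ over all unit vectors $a$, so the points $\pm a_i$ form a spherical design [7]. Applying the Laplacian gives the same agreement for $(a\cdot x)^2$.

**Six axes of the icosahedron.** Let $d=3$ and $g=(1+\sqrt5)/2$, and take the cyclic permutations of $(0,\pm1,g)/\sqrt{1+g^2}$. The identities $1+g^4=3g^2$ and $(1+g^2)^2=5g^2$ give (D-1). Condition (D-2) holds for both $w=1$ and $w=2$.

**Three lines in the plane.** Let $d=2$, and take the directions $0,\pi/3,2\pi/3$. Then (D-1) holds, and (D-2) holds for $w=2$.

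For $\lambda>0$, our data distribution is

$$P_\lambda=\frac1k\sum_{i=1}^kN(0,\ I+\lambda a_ia_i^T).\tag{2}$$

Let $\bar P_\lambda$ be the average of $N(0,I+\lambda aa^T)$ over all unit vectors $a$. We write $p$ and $\bar p$ for the two densities, and $\phi_v$ for the density of $N(0,vI)$. A finite mixture $\sum_jc_j\phi_{v_j}$ is called *spherical*.

**Lemma 1.** *Assume (D-1).*

*(i) If $\pi$ is a polynomial of degree at most four and $\psi$ has polynomial growth, then $\psi(|x|)\pi(x)$ has the same integral under $P_\lambda$ and $\bar P_\lambda$.*

*(ii) We have $\bar p=\int\phi_v\,d\nu(v)$, where $\nu$ is the law of $1+\lambda u_1^2$ and $u$ is uniform on the unit sphere.*

*Proof.* (i) It suffices to take $\pi=(b\cdot x)^n$ with $n\le4$. For odd $n$ both integrals vanish. For even $n$, write $b=(a\cdot b)a+b_\perp$. The law $N(0,I+\lambda aa^T)$ is invariant under the orthogonal maps fixing $a$. The integral under this law is therefore a combination of the terms $(a\cdot b)^{2l}|b_\perp|^{n-2l}$, with coefficients independent of $a$. Since $|b_\perp|^2=|b|^2-(a\cdot b)^2$, its average over the $a_i$ equals its average over the sphere.

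(ii) Write a standard normal vector as $\rho u$, with its length $\rho$ and direction $u$ independent. Under $N(0,I+\lambda aa^T)$, the variable $|x|^2$ has the law of $\rho^2(1+\lambda u_1^2)$. The two densities in (ii) thus give the same law to $|x|$, and both are rotation invariant. $\square$

For a spherical mixture, each $r_j$ depends only on $|x|$. By Lemma 1, an EM step on $P_\lambda$ gives a spherical mixture again. Moreover, a spherical mixture $f$ is critical if and only if

$$\int\phi_{v_j}\,\frac{\bar p-f}{f}\,dx=\int|x|^2\phi_{v_j}\,\frac{\bar p-f}{f}\,dx=0\qquad\text{for all }j.\tag{3}$$

### 2.3 Failure after Any Number of Splits

**Theorem 2.** *Assume (D-1) and (D-2), and let $\lambda>0$. Every run of the algorithm on $P_\lambda$ continues indefinitely and has the following properties.*

*(i) Every output is a spherical mixture.*

*(ii) At every output, each $R_j$ has a positive eigenvalue, and the next output has strictly larger likelihood.*

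*(iii) Every output $f$ satisfies $\mathrm{KL}(P_\lambda\|f)\ge\mathrm{KL}(P_\lambda\|\bar P_\lambda)>0$, and*

$$\mathrm{KL}(P_\lambda\|\bar P_\lambda)\ \ge\ \frac{d-1}{2}\log(1+\lambda)-C_0,\qquad C_0=\log k-\frac d2\,E\log u_1^2 .$$

For the icosahedron, $C_0=3+\log 6$. The divergence then stays above $\log(1+\lambda)-5$ forever, although six components give divergence zero.

*Proof.* The first output is $\phi_{1+\lambda/d}$. Suppose the current output $f$ is a critical spherical mixture. By Lemma 1, the moments of $Q_j$ up to order four are rotation invariant. Its third moments therefore vanish, and

$$K_{abce}=\kappa_j(\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}),\qquad \kappa_j=\frac{1}{d(d+2)v_j^2}\int|x|^4\phi_{v_j}\frac{\bar p-f}{f}\,dx .$$

Since $\Lambda=v_jI$, eq.(1) gives, for every choice of $U$,

$$R_j(\xi,W)=\kappa_j\{(\operatorname{tr}W)^2+2\operatorname{tr}W^2\}.\tag{4}$$

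The eigenvalues are $(d+2)\kappa_j$ for $W=I$, $2\kappa_j$ for traceless diagonal $W$, $4\kappa_j/w$ for off-diagonal $W$, and $0$ for $\xi$.

Merging equal components does not change $f$, so Lemma 3 below gives $\kappa_j>0$. By (D-2), the largest eigenvalue is positive and simple, and its eigenvector has $\xi=0$ and $W\propto I$. Every candidate split is thus spherical, and the line search strictly increases $L$. By Lemma 8 in the Appendix, Step 4 returns a critical spherical mixture without decreasing $L$. This proves (i) and (ii) by induction.

For a spherical $f$, the function $\log(\bar p/f)$ is radial. Hence

$$\mathrm{KL}(P_\lambda\|f)=\mathrm{KL}(P_\lambda\|\bar P_\lambda)+\mathrm{KL}(\bar P_\lambda\|f).$$

Finite Gaussian mixtures are identifiable, so $P_\lambda$ is not rotation invariant and the first term on the right is positive. Since $\log\bar p$ is radial, this term equals $S(\bar P_\lambda)-S(P_\lambda)$, where $S$ is the differential entropy.

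The entropy of a mixture is at least the average entropy of its components. With $k$ components it exceeds this average by at most $\log k$. Therefore

$$S(\bar P_\lambda)-S(P_\lambda)\ge\frac d2E\log(1+\lambda u_1^2)-\frac12\log(1+\lambda)-\log k .$$

The inequality $1+\lambda u_1^2\ge(1+\lambda)u_1^2$ completes the proof. $\square$

*Remark:* The proofs of (i) and (iii) use only the direction of the split. They hold for any step length and any rule of selecting the component, including the eigenvalue rule in Section 4 of [1]. Also, $|x|$ has the same law under all true components, so the fitted cluster label is independent of the true label.

The next lemma shows that every fitted component has positive excess kurtosis, however many components there are. The method of counting the sign changes of a mixture residual is known [8]. Proposition 3.1 of [4] is the corresponding statement for finite location mixtures.

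**Lemma 3.** *Suppose $f=\sum_{j=1}^hc_j\phi_{v_j}$ has positive weights and distinct variances, and satisfies eq.(3). Then $\kappa_j>0$ and $1<v_j<1+\lambda$ for all $j$.*

*Proof.* Regard radial functions as functions of $s=|x|^2/2\in(0,\infty)$. Put $\chi=\bar p-f$ and

$$T=\prod_{j=1}^h\Big(\frac d{ds}+\frac1{v_j}\Big)^2 .$$

The kernel $\mathcal E$ of $T$ is spanned by the functions $\phi_{v_j}$ and $s\phi_{v_j}$. Eq.(3) says that $\int q\chi/f\,dx=0$ for all $q\in\mathcal E$. Since $\nu$ has no atoms, Lemma 1(ii) gives

$$T\chi=\int\prod_j\Big(\frac1{v_j}-\frac1v\Big)^2\phi_v\,d\nu(v)>0 .\tag{5}$$

By Lemma 7(a) in the Appendix, $\chi$ has at most $2h$ zeros.

Suppose $\chi$ changes sign at only $n<2h$ points. The kernel of a product of $n+1$ factors of $T$ has dimension $n+1$, so it contains some $q\ne0$ vanishing at these points. By Lemma 7(c), these zeros of $q$ are simple and there are no others. Then $q\chi$ has a constant sign, which contradicts eq.(3). Hence $\chi$ has exactly $2h$ distinct zeros $s_1,\dots,s_{2h}$.

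By Lemma 7(c), evaluation at these points is a bijection from $\mathcal E$ to $\mathbb R^{2h}$. There is thus a function $q\in s^2\phi_{v_j}+\mathcal E$ vanishing at all of them. It satisfies

$$Tq=2\prod_{i\ne j}\Big(\frac1{v_i}-\frac1{v_j}\Big)^2\phi_{v_j}>0 .$$

By Lemma 7(b), both $q$ and $\chi$ have the sign of $\prod_l(s-s_l)$. Therefore

$$\int s^2\phi_{v_j}\frac\chi f\,dx=\int \frac{q\chi}{f}\,dx>0,$$

which means $\kappa_j>0$.

Finally, suppose $v_j\notin(1,1+\lambda)$, and remove one factor $d/ds+1/v_j$ from $T$. The remaining operator still annihilates $f$, and the integrand corresponding to eq.(5) still has a constant sign. Then $\chi$ has at most $2h-1$ zeros, a contradiction. $\square$

## 3 Stability of the Failure

### 3.1 An Open Set of Mixtures

A symmetric run could be an artifact, which any perturbation of the data destroys. The following theorem excludes this for suitable examples. With the icosahedron, it concerns twelve components in $\mathbb R^4$.

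**Theorem 4.** *Assume (D-1) and (D-2). For every $H\ge1$, $\Delta>0$ and $0<B<\infty$, there is a nonempty open set of parameters of $2k$-component Gaussian mixtures on $\mathbb R^{d+1}$ with the following property. For each $P$ in this set, each run on $P$, and each $h\le H$, the $h$-th output $f$*

*(i) has $h$ distinct components,*

*(ii) is a local maximum of the likelihood with negative definite Hessian, and*

*(iii) satisfies $\mathrm{KL}(P\|f)>\Delta$.*

*Almost surely, the same holds for all runs on $N$ independent observations from $P$, once $N$ is sufficiently large.*

We write $x=(y,z)\in\mathbb R^d\times\mathbb R$. The open set will be a neighborhood of

$$P^*=P_\lambda\otimes Z,\qquad Z=\tfrac12N(b,\eta^2)+\tfrac12N(-b,\eta^2),\qquad b^2+\eta^2=4,\tag{6}$$

where $0<\eta<e^{-\Delta}$ and $\lambda$ is small. The coordinate $z$ has two separated clusters, and $Ez^4=48-2b^4$ is below the Gaussian value $48$.

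We call $f(y)\phi(z;0,4)$ the *lift* of a spherical mixture $f$. Its responsibilities depend only on $|y|$. Hence EM for lifts on $P^*$ coincides with EM for spherical mixtures on $P_\lambda$, and the likelihoods differ by a constant.

*Proof of Theorem 4.* Choose $\lambda\le1/4$ so that Lemma 5 below holds for all $h\le H$.

**The run on $P^*$.** At the lift of a critical spherical mixture, $y$ and $z$ are independent under $Q_j$, and the third moments vanish. Lemma 3 gives $v_j\ne4$, so $U$ respects the decomposition into $y$ and $z$. Eq.(1) gives

$$R_j(\xi,W)=\kappa_j\{(\operatorname{tr}W_{yy})^2+2\operatorname{tr}W_{yy}^2\}-\frac{b^4}{8}W_{zz}^2 .$$

The largest eigenvalue is again positive and simple. Its eigenvector has $W_{yy}\propto I$ and all other entries zero. The outputs are therefore lifts of critical spherical mixtures $f_1,f_2,\dots$ with strictly increasing likelihood.

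Suppose $h<H$, and $f_i$ has exactly $i$ distinct variances for each $i\le h$. By Lemma 5, these are the only critical spherical mixtures with at most $h$ distinct variances. Consider any spherical mixture with $h+1$ components and likelihood above $L(f_h)$. By Lemma 8, every limit point of EM started there has $h+1$ distinct variances. By Lemma 5, this limit point is unique, and so equals $f_{h+1}$.

Thus the first $H$ outputs $\theta_1,\dots,\theta_H$ are determined up to the order of the components, and $\theta_h$ has $h$ distinct components. By Lemmas 5 and 6, the Hessian at $\theta_h$ is negative definite.

At a fixed point, the Jacobian of EM is $I_c^{-1}I_m$, where the complete information $I_c$ is positive definite, the missing information $I_m$ is positive semidefinite, and $I_c-I_m=-\operatorname{Hess}L$ [9]. Hence, in the norm given by $I_c$, the Jacobian has norm less than one on a small closed ball $\mathcal B_h$ centered at $\theta_h$.

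**Perturbation.** We use the Wasserstein metric of order four. Convergence $P_n\to P^*$ means that integrals of continuous functions of growth $O(1+|x|^4)$ converge. The integrands defining $L$, its Hessian, the forms $R_j$, the EM map and its Jacobian all have this growth, locally uniformly in the parameter. These quantities therefore converge locally uniformly.

We claim that, for any $P_n\to P^*$ and any runs on $P_n$, the $h$-th output converges to $\theta_h$ up to order, for every $h\le H$. This is clear for $h=1$. Suppose it holds for some $h<H$.

Any subsequence has a further subsequence along which the selected component is constant and the matrices $U$ and the step length converge. The leading eigenvectors converge up to sign, because the limiting eigenvalues are simple. The sign only exchanges the two new components. The selected splits thus converge to a best split $\theta'$ of $\theta_h$ for $P^*$.

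As shown above, EM on $P^*$ takes $\theta'$ into the interior of $\mathcal B_{h+1}$ in finitely many steps, after relabeling. For large $n$, EM on $P_n$ does the same from its own starting point. It is also a contraction of $\mathcal B_{h+1}$ into itself, with a factor bounded away from one. It therefore converges to a fixed point, and these fixed points tend to $\theta_{h+1}$. This proves the claim.

**Conclusion.** The divergence from $P^*$ to any lift is at least

$$\mathrm{KL}\big(Z\,\|\,N(0,4)\big)=S(N(0,4))-S(Z)\ge\log(2/\eta)-\log2>\Delta .$$

The divergence is jointly lower semicontinuous. By the claim, there is an open neighborhood $\mathcal U$ of $P^*$ such that the first $H$ outputs on any data distribution in $\mathcal U$ satisfy (i) and (ii), and satisfy (iii) for every $P\in\mathcal U$.

The $2k$-component mixtures in $\mathcal U$ form an open set of parameters, which contains those of $P^*$. The empirical distributions of any such $P$ converge to $P$ almost surely, so they eventually belong to $\mathcal U$. $\square$

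### 3.2 Critical Points among Spherical Mixtures

When components are close together, maximum likelihood is known to behave like moment matching [10]. We use this idea to locate all critical spherical mixtures for small $\lambda$.

We also use the Gauss quadrature theorem [11]. A probability measure on $[0,1]$ with infinite support shares its moments of order less than $2h$ with exactly one probability measure having at most $h$ atoms. This measure has exactly $h$ atoms, all in $(0,1)$.

**Lemma 5.** *Fix $h$. For all sufficiently small $\lambda>0$, there is at most one critical spherical mixture for $P_\lambda$ with exactly $h$ distinct variances. At this mixture, the Hessian of $L$ in the normalized weights and the variances is negative definite.*

*Proof.* Let $f$ be such a mixture, with mixing measure $G$. Write $v=1+t$. By Lemma 3, both $G$ and $\nu$ are carried by $0\le t\le\lambda$. We assume $\lambda\le1/4$, and write $C,c$ for positive constants depending only on $h$ and $d$.

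Put $A(x)=e^{-|x|^2/3}$. The $t$-derivatives of $\phi_{1+t}$ up to order $2h$ are bounded by $CA$. We also have $ce^{-|x|^2/2}\le f\le C$, so $\int A^2/f\,dx\le C$.

Let $\sum_{n<2h}\psi_n(x)t^n$ interpolate $t\mapsto\phi_{1+t}(x)$ at any $2h$ nodes in $[0,\lambda]$, counted with multiplicity. Newton's formula gives

$$\psi_n=\frac1{n!}\,\partial_t^n\phi_{1+t}\big|_{t=0}+O(\lambda A).$$

The first term is $\phi_1$ times a polynomial of degree exactly $n$ in $|x|^2$. Hence, for small $\lambda$ and all coefficients $m_n$,

$$\Big\|\sum_{n<2h} m_n\psi_n\Big\|\ge c\max_n|m_n|,\tag{7}$$

where $\|\cdot\|$ is the $L^2$ norm on the unit ball.

First take the atoms $t_j$ of $G$ as double nodes, and put $\omega(t)=\prod_j(t-t_j)$. Then

$$\phi_{1+t}=\sum_{n<2h}\psi_nt^n+O\big(\omega(t)^2A\big).\tag{8}$$

Integrating against $\nu-G$ gives

$$\bar p-f=\sum_{n<2h}m_n\psi_n+O(\lambda^{2h}A),\qquad m_n=\int t^n\,d(\nu-G).$$

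By eq.(3), $\bar p-f$ is orthogonal to every $\psi_n$ in $L^2(dx/f)$. The norm of $\sum m_n\psi_n$ in this space is therefore at most that of the remainder. By eq.(7), $m_n=O(\lambda^{2h})$, and so $|\bar p-f|\le C\lambda^{2h}A$. Using eq.(8) and the orthogonality again, we obtain

$$D(t):=\int\phi_{1+t}\frac{\bar p-f}{f}\,dx\ \le\ C\lambda^{2h}\omega(t)^2\qquad(0\le t\le\lambda).\tag{9}$$

Describe $G$ by the rescaled parameter $\vartheta=(c_j,t_j/\lambda)_j$, with the atoms in increasing order. The rescaled moments of order less than $2h$ differ by $O(\lambda)$ from those of $u_1^2$. By compactness, as $\lambda\to0$, all such $\vartheta$ tend to the Gauss quadrature rule for the law of $u_1^2$.

At this rule, the map from parameters to moments has a nonsingular Jacobian, by the confluent Vandermonde determinant. It is thus bi-Lipschitz on a neighborhood $\mathcal N$ which is independent of $\lambda$ and has all its atoms in $(0,1)$. For small $\lambda$, every critical $\vartheta$ lies in the interior of $\mathcal N$.

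Let $\vartheta'\in\mathcal N$ have mixing measure $G'$ and density $f'$. At its atoms, $\omega^2\le\lambda^{2h}|\vartheta'-\vartheta|^2$. Interpolating at the atoms of $G$ and $G'$ together gives $f'-f=\sum_n\psi_n\int t^n\,d(G'-G)$ exactly. By eq.(7),

$$\|f'-f\|\ge c\lambda^{2h-1}|\vartheta'-\vartheta| .$$

Put $q=f'/f-1$. We have $\log(1+q)\le q$ everywhere. On the unit ball, where $\bar p$, $f$ and $f'$ lie between $c$ and $C$, we have $\log(1+q)\le q-cq^2$. Since $\int\bar p\,q\,dx=\int D\,dG'$, eq.(9) yields

$$L(f')-L(f)\le\int D\,dG'-c\|f'-f\|^2\le\big(C\lambda^{4h}-c\lambda^{4h-2}\big)|\vartheta'-\vartheta|^2 .$$

For small $\lambda$ the coefficient is negative. Thus every critical $\vartheta$ is the unique maximizer on $\mathcal N$, and its Hessian is negative definite. $\square$

### 3.3 Directions that Break the Symmetry

The Hessian in the directions that elongate the components turns out to be a copy of a part of the spherical Hessian. This holds for every $\lambda$.

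**Lemma 6.** *Let $f$ be a critical spherical mixture for $P_\lambda$ with distinct variances, whose Hessian in the normalized weights and the variances is negative definite. Then, for $P^*$, the Hessian at the lift of $f$ is negative definite in all weights, means and covariances.*

*Proof.* Allow the weights to have any total $m>0$, and consider $F=L-m$. It is the normalized likelihood plus $\log m-m$, so it suffices to study the Hessian of $F$.

As local coordinates, multiply the $j$-th component $c_j\varphi_j$ of the lift by $e^{\pi_j}$, where $\pi_j$ is a polynomial of degree at most two. Differentiating twice gives the Hessian

$$\mathcal H(\pi)=\sum_jc_j\Big(\int\pi_j^2\,dQ_j-\int\pi_j^2\varphi_j\,dx\Big)-\int\Big(\sum_jr_j\pi_j\Big)^2dP^* .\tag{10}$$

By Lemma 1, we may replace $P_\lambda$ by $\bar P_\lambda$ in every integral. Decompose

$$\pi_j=(\alpha_j+\gamma_j|y|^2)+y^TM_jy+\rho_j,$$

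where $M_j$ is symmetric and traceless, and $\rho_j$ is a combination of $y_a$, $z$, $y_az$ and $z^2-4$. Under every measure involved, $y$ is rotation invariant, and $z$ is independent of $y$ with mean zero and variance four. The three types of terms are therefore orthogonal, and $\mathcal H$ is the sum of three forms.

The first form is negative definite by assumption.

For the second, the average of $(y^TMy)(y^TM'y)$ over a sphere is $2|y|^4\operatorname{tr}(MM')/(d(d+2))$ when $M$ and $M'$ are symmetric and traceless. Let $M_{jl}$ be the coordinates of $M_j$ in an orthonormal basis of such matrices. Then

$$\mathcal H\big((y^TM_jy)_j\big)=\frac2{d(d+2)}\sum_l\mathcal H\big((M_{jl}|y|^2)_j\big).$$

The right side is a sum of values of the first form, so it is negative unless all $M_j$ vanish.

For the third, the only moment occurring in $\rho_j^2$ on which $Q_j$ and $\varphi_j$ differ is $Ez^4$, which is smaller under $Q_j$. The first sum in eq.(10) is thus nonpositive. The last integral vanishes only if $\sum_jc_j\varphi_j\rho_j\equiv0$. Since the $\varphi_j$ decay in $y$ at distinct Gaussian rates, this forces all $\rho_j$ to vanish. $\square$

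## 4 Discussions

The existence of ascending splits cannot be improved to a recovery guarantee for Algorithm 1 of [1], even with a number of components that depends on the true distribution. In our example $R_j$ is not of full rank, but the conclusion of Theorem 5 of [1] holds for every component at every stage. Strengthening that theorem by removing its rank condition would therefore not help.

The two theorems have different quantifiers. Theorem 2 treats one distribution and all numbers of splits. In Theorem 4, the open set depends on the number of splits, and we give no estimate of its size or of the required sample size.

The results concern splitting along the leading eigenvector. By eq.(4), traceless directions also ascend, with smaller curvature, and a rule which sometimes chooses them may escape. Methods which insert a component by a global search, such as [12], are also outside our argument. It remains open whether a random ascending split always succeeds, and whether the leading eigenvector can fail in dimension one.

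## Appendix

**Lemma 7.** *Let $T$ be a product of $n$ operators $d/ds+b_i$ with real $b_i$, and let $q$ be smooth on $(0,\infty)$.*

*(a) If $Tq$ has no zero, then $q$ has at most $n$ zeros, counted with multiplicity.*

*(b) If $Tq>0$ and $q$ vanishes at $s_1<\dots<s_n$, then $q$ has the sign of $\prod_l(s-s_l)$.*

*(c) If $Tq=0$ and $q\not\equiv0$, then $q$ has at most $n-1$ zeros, counted with multiplicity.*

*Proof.* Since $q'+bq=e^{-bs}(e^{bs}q)'$, Rolle's theorem gives (a).

For (b), use induction on $n$, the case $n=0$ being trivial. By (a), the zeros $s_l$ are simple and there are no others. The function $q'+b_1q$ has $n-1$ zeros in $(s_1,s_n)$, and by induction it is positive to their right. Hence $q'(s_n)>0$, which determines all the signs.

For (c), apply the factors to $q$ one at a time. The last nonzero result is a multiple of an exponential, and it is reached after at most $n-1$ factors. Now apply (a). $\square$

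**Lemma 8.** *Run EM on $P_\lambda$ from a spherical mixture. Every subsequence of the iterates has a further subsequence along which the weights converge and the components with positive limiting weight converge. The limit is a critical spherical mixture, and its likelihood is at least the initial one.*

*Proof.* With primes denoting the next iterate, the EM inequality gives

$$L(f')-L(f)\ge\mathrm{KL}(c'\|c)+\sum_jc_j'\,\mathrm{KL}(\phi_{v_j'}\|\phi_{v_j}).\tag{11}$$

Since $L\le-S(P_\lambda)$, the right side tends to zero along the iteration.

Pass to a subsequence on which the weights converge, and let $J$ be the set of indices with positive limit. After an EM step, $d\,c_jv_j$ is the second moment of a measure of mass $c_j$ dominated by $P_\lambda$. As $p$ is bounded and has a finite second moment, the variances with $j\in J$ stay in a compact subset of $(0,\infty)$. We may assume that they converge. By eq.(11), the next iterates have the same limits.

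The responsibilities outside $J$ have integrals tending to zero. Those in $J$ therefore converge in probability to the responsibilities of the limiting mixture. By dominated convergence, this mixture is a fixed point of EM.

Finally, write $f=f_J+f_o$, where $f_o$ consists of the components outside $J$ and has mass $\varepsilon\to0$. If there are such components, the inequality $\log(1+ab)\le a+\log(1+b)$ for $a,b\ge0$, with $a=f_o/(\sqrt\varepsilon\,p)$, gives

$$0\le\int p\log\frac f{f_J}\,dx\le\sqrt\varepsilon+\int p\log\Big(1+\frac{\sqrt\varepsilon\,p}{f_J}\Big)dx .$$

The last logarithm and $|\log f_J|$ are bounded by a constant times $1+|x|^2$. By dominated convergence, $L(f)$ tends to the likelihood of the limit. Since EM does not decrease $L$, the assertion follows. $\square$

## References

[1] K. Fukumizu, S. Akaho, and S. Amari. Critical lines in symmetry of mixture models and its application to component splitting. *Advances in Neural Information Processing Systems*, 15, 2003.

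[2] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Advances in Neural Information Processing Systems*, 29, 2016.

[3] M. Zhou, W. Xu, M. Fazel, and S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

[4] A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

[5] Q. Liu, L. Wu, and D. Wang. Splitting steepest descent for growing neural architectures. *Advances in Neural Information Processing Systems*, 32, 2019.

[6] L. Wu, M. Ye, Q. Lei, J. D. Lee, and Q. Liu. Steepest descent neural architecture optimization: escaping local optimum with signed neural splitting. arXiv:2003.10392, 2020.

[7] P. Delsarte, J. M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geometriae Dedicata*, 6:363–388, 1977.

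[8] B. G. Lindsay and K. Roeder. Residual diagnostics for mixture models. *Journal of the American Statistical Association*, 87:785–794, 1992.

[9] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39:1–38, 1977.

[10] A. Katsevich and A. S. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Communications on Pure and Applied Mathematics*, 76:788–842, 2023.

[11] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[12] J. Q. Li and A. R. Barron. Mixture density estimation. *Advances in Neural Information Processing Systems*, 12, 2000.
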